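# A short proof of a strong convergence theorem for variational inequalities and generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Cho and Kang proved that a viscosity iteration in a real Hilbert space converges strongly to a common solution, assumed to exist, of a monotone generalized equilibrium problem, two variational inequalities with inverse-strongly monotone mappings, and countably many nonexpansive fixed point problems. We give a short, self-contained proof in which one inequality serves all of these problems. The original bounds on the step sizes are kept, but the conditions on their successive differences are not needed.

**Mathematical subject classification:** 47H05, 47H09, 47J25.

**Key words:** generalized equilibrium problem, variational inequality, nonexpansive mapping, $W$-mapping, viscosity approximation.

## 1 Introduction and preliminaries

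Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. We use the following terminology.

(1) $f:C\to C$ is an *$\alpha$-contraction*, where $\alpha\in(0,1)$, if $\|f(x)-f(y)\|\le\alpha\|x-y\|$ for all $x,y\in C$.

(2) $S:C\to C$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$. Its fixed point set is written $\mathrm{Fix}(S)$.

(3) $A:C\to H$ is *$\delta$-inverse-strongly monotone*, where $\delta>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
Such a mapping is monotone and Lipschitz continuous.

The metric projection $P_C$ is nonexpansive, and for $x\in H$ and $v\in C$,
$$v=P_Cx\iff\langle y-v,v-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
For $g,h\in H$ and $t\in[0,1]$ we have
$$\|tg+(1-t)h\|^2=t\|g\|^2+(1-t)\|h\|^2-t(1-t)\|g-h\|^2.\tag{1.2}$$

Given $F:C\times C\to\mathbb R$ and $A:C\to H$, the *generalized equilibrium problem* asks for a point of
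$$EP(F,A)=\{x\in C: F(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.\tag{1.3}$$
For $F\equiv0$ this is the solution set $VI(C,A)$ of the variational inequality for $A$. The usual hypotheses on $F$ are that, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and weakly lower semicontinuous.

For nonexpansive mappings $S_k:C\to C$ and weights $t_k\in(0,1)$, $k\ge1$, the *$W$-mappings* of Shimoji and Takahashi [13] are given by
$$U_{n,n+1}=I,\qquad U_{n,k}=t_kS_kU_{n,k+1}+(1-t_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{1.4}$$

Iiduka and Takahashi [8] approximated fixed points of a nonexpansive mapping that also solve a variational inequality. Takahashi and Takahashi [17] did the same for problem (1.3). Chang, Lee and Chan [6] combined an equilibrium problem and a variational inequality with the mappings (1.4). In 2010, Qin, Cho and Kang brought these problems together in the following result [11, Theorem 2.1].

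**Theorem QCK.** *Suppose that $F$ satisfies* (A1)–(A4), *that $A_j:C\to H$ is $\delta_j$-inverse-strongly monotone for $j=1,2,3$, that $S_k:C\to C$ is nonexpansive for $k\ge1$, and that $f:C\to C$ is an $\alpha$-contraction. Suppose also that*
$$\Omega:=EP(F,A_3)\cap VI(C,A_2)\cap VI(C,A_1)\cap\bigcap_{k\ge1}\mathrm{Fix}(S_k)\ne\emptyset .$$
*Define $W_n$ by* (1.4) *with $0<t_k\le l<1$. Starting from $x_1\in C$, let $u_n\in C$, $z_n$, $y_n$ and $x_{n+1}$ satisfy*
$$\begin{cases}F(u_n,y)+\langle A_3x_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ z_n=P_C(u_n-\lambda_nA_2u_n),\\ y_n=P_C(z_n-\eta_nA_1z_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_ny_n,\end{cases}\tag{1.5}$$
*for $n\ge1$, where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$ and*

(R1) $0<a\le\eta_n\le b<2\delta_1$, $\ 0<a'\le\lambda_n\le b'<2\delta_2$, $\ 0<\bar a\le r_n\le\bar b<2\delta_3$;

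(R2) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(R3) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(R4) $\lambda_{n+1}-\lambda_n\to0$, $\ \eta_{n+1}-\eta_n\to0$ *and* $r_{n+1}-r_n\to0$.

*Then $\{x_n\}$ converges in norm to the only point $q\in\Omega$ for which*
$$\langle(I-f)q,q-x\rangle\le0,\quad\forall x\in\Omega.\tag{1.6}$$

The proof in [11] begins by showing that $x_{n+1}-x_n\to0$. For this it uses the equilibrium resolvents [4, 7], the limit mapping $W=\lim W_n$ [13], uniform convergence to $W$ on bounded sets [6], and Suzuki's lemma [16]. Six residuals are then shown to vanish. Weak cluster points are placed in $\Omega$ by three different methods: Rockafellar's maximality theorem [12], Opial's condition, and Minty's argument. Xu's lemma [18] ends the proof.

Other methods avoid the first of these stages. One is Maingé's subsequence technique [9]. There are also abstract convergence theorems for sequences of mappings, due to Aoyama and Kohsaka [1] and Aoyama and Toyoda [2], whose hypotheses would have to be verified for the composite mappings in (1.5).

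The closest work we know is that of Sulaver [14]. It treats, among others, the related scheme
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)W_nP_C(I-\eta A_1)P_C(I-\lambda A_2)Q_{r_n}x_n,$$
where $\eta,\lambda$ are constant and $Q_r$ is the resolvent of $F$. That proof needs neither the limit mapping $W$ nor conditions on successive differences. It does need separate estimates for resolvents, for projected steps and for their compositions, together with the demiclosedness principle and an argument in two cases.

The purpose of this paper is to prove Theorem QCK without these tools. All the sets that define $\Omega$ have the form (1.3). Likewise, each projection in (1.5) and each evaluation of an $S_k$ has the same form as the first line of (1.5). We prove one inequality for operations of this form. Tested at a solution, it gives the decrease of the distance to that solution. Tested at an arbitrary point, it identifies weak limits.

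Besides the elementary facts above, we use only Banach's contraction principle, the weak closedness of $C$, and the existence of weakly convergent subsequences of bounded sequences. The sources of the ideas are given in Remark 2.4. We begin with one definition and two lemmas.

**Definition 1.1.** Let $G:C\times C\to\mathbb R$ satisfy (A1)–(A4), let $A:C\to H$ be $\delta$-inverse-strongly monotone, and let $r>0$. A pair $(x,v)\in C\times C$ is a *step of size $r$ for $(G,A)$* if
$$G(v,y)+\langle Ax,y-v\rangle+\frac1r\langle y-v,v-x\rangle\ge0,\quad\forall y\in C.\tag{1.7}$$

Two special cases will be used.

(I) By (1.1), $(x,P_C(x-rAx))$ is a step of size $r$ for $(0,A)$.

(II) Let $S:C\to C$ be nonexpansive and put $A=I-S$. Expanding $\|(x-y)-(Ax-Ay)\|^2\le\|x-y\|^2$ shows that $A$ is $\frac12$-inverse-strongly monotone. By (I), $(x,Sx)$ is a step of size $1$ for $(0,I-S)$. Moreover, $EP(0,I-S)=\mathrm{Fix}(S)$, as one sees by taking $y=Sx$ in (1.3).

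In both lemmas, $G$ and $A$ are as in Definition 1.1, and
$$\Phi(x,y)=G(x,y)+\langle Ax,y-x\rangle .$$
Since $A$ is monotone and continuous, $\Phi$ inherits (A1)–(A4) from $G$.

**Lemma 1.2** (Minty's lemma; cf. [4, 10]). *We have*
$$EP(G,A)=\{w\in C:\Phi(y,w)\le0,\ \forall y\in C\}.$$
*In particular, $EP(G,A)$ is closed and convex.*

**Proof.** The inclusion $\subset$ follows from (A2). Let $w$ belong to the right-hand side, let $y\in C$, and put $y_t=ty+(1-t)w$ for $0<t<1$. By (A1) and (A4),
$$0=\Phi(y_t,y_t)\le t\Phi(y_t,y)+(1-t)\Phi(y_t,w)\le t\Phi(y_t,y).$$
Thus $\Phi(y_t,y)\ge0$, and (A3) gives $\Phi(w,y)\ge0$. The right-hand side is closed and convex by (A4). □

**Lemma 1.3.** *Every step $(x,v)$ of size $r$ for $(G,A)$ satisfies*
$$2r\,\Phi(y,v)\le\|x-y\|^2-\|v-y\|^2-\Big(1-\frac r{2\delta}\Big)\|x-v\|^2,\quad\forall y\in C.\tag{1.8}$$
*Consequently, if $(p_j,v_j)$ are steps of sizes $\rho_j$ for $(G,A)$ with $\inf_j\rho_j>0$, $\|p_j-v_j\|\to0$ and $v_j\rightharpoonup w$, then $w\in EP(G,A)$.*

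**Proof.** By (A2) and (1.7),
$$\Phi(y,v)\le\langle Ax-Ay,y-v\rangle+\frac1r\langle y-v,v-x\rangle .$$
Writing $y-v=(x-v)-(x-y)$, we find
$$\langle Ax-Ay,y-v\rangle\le\|Ax-Ay\|\,\|x-v\|-\delta\|Ax-Ay\|^2\le\frac1{4\delta}\|x-v\|^2 .$$
Since $2\langle y-v,v-x\rangle=\|x-y\|^2-\|v-y\|^2-\|x-v\|^2$, this proves (1.8).

Now fix $y\in C$, apply (1.8) to $(p_j,v_j)$ and divide by $2\rho_j$. The right-hand side tends to $0$, because $\{v_j\}$ and $\{1/\rho_j\}$ are bounded and $\|p_j-v_j\|\to0$. We have $w\in C$, so (A4) gives $\Phi(y,w)\le0$. By Lemma 1.2, $w\in EP(G,A)$. □

## 2 Main results

We state the theorem under the hypotheses that the proof uses. They are weaker than those of Theorem QCK.

**Theorem 2.1.** *Let $F$, $A_1$, $A_2$, $A_3$, $\{S_k\}$, $f$ and $\Omega\ne\emptyset$ be as in Theorem QCK, and define $W_n$ by* (1.4) *with arbitrary weights $t_k\in(0,1)$. Let $\{x_n\}$, $\{u_n\}$, $\{z_n\}$, $\{y_n\}$ be sequences in $C$ satisfying* (1.5), *where $\alpha_n,\gamma_n>0$, $\beta_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$. Assume* (R1) *and*
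$$\sum_{n=1}^\infty\alpha_n=\infty,\qquad\lim_{n\to\infty}\frac{\alpha_n}{\gamma_n}=0.\tag{2.1}$$
*Then* (1.6) *has exactly one solution $q\in\Omega$, and $\|x_n-q\|\to0$.*

**Proof.** Put $v_{n,k}=U_{n,k}y_n$. Then $v_{n,1}=W_ny_n$, $v_{n,n+1}=y_n$ and
$$v_{n,k}=t_kS_kv_{n,k+1}+(1-t_k)y_n,\quad1\le k\le n.\tag{2.2}$$
By (1.5), (I) and (II), the pairs
$$(x_n,u_n),\qquad(u_n,z_n),\qquad(z_n,y_n),\qquad(v_{n,k+1},S_kv_{n,k+1})\tag{2.3}$$
are steps for $(F,A_3)$, $(0,A_2)$, $(0,A_1)$ and $(0,I-S_k)$, of sizes $r_n$, $\lambda_n$, $\eta_n$ and $1$, respectively. The set $\Omega$ is the intersection of the corresponding sets $EP(G,A)$, so it is closed and convex by Lemma 1.2. The contraction $P_\Omega f$ therefore has a unique fixed point $q$. By (1.1) applied to $\Omega$, this is the unique solution of (1.6) in $\Omega$.

First, we estimate the effect of one iteration. Apply (1.8) with $y=q$ to the first three steps in (2.3). The left-hand sides are nonnegative because $q\in\Omega$. By (R1), the three coefficients $1-\frac r{2\delta}$ are bounded below by a constant $c>0$. Adding the inequalities gives
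$$\|y_n-q\|^2\le\|x_n-q\|^2-c\big(\|x_n-u_n\|^2+\|u_n-z_n\|^2+\|z_n-y_n\|^2\big).\tag{2.4}$$
Since $\|S_kv_{n,k+1}-q\|\le\|v_{n,k+1}-q\|$, formulas (2.2) and (1.2) give
$$\|v_{n,k}-q\|^2-\|y_n-q\|^2\le t_k\big(\|v_{n,k+1}-q\|^2-\|y_n-q\|^2\big)-t_k(1-t_k)\|S_kv_{n,k+1}-y_n\|^2 .$$
Apply this successively for $k=1,\dots,n$. At $k=n$ the difference of squares on the right is zero. Together with (2.4), we obtain $\|W_ny_n-q\|^2\le\|x_n-q\|^2-D_n$, where
$$\begin{aligned}D_n={}&c\big(\|x_n-u_n\|^2+\|u_n-z_n\|^2+\|z_n-y_n\|^2\big)\\&+\sum_{k=1}^nt_1\cdots t_k(1-t_k)\|S_kv_{n,k+1}-y_n\|^2 .\end{aligned}$$

Set $s_n=\|x_n-q\|^2$, $\sigma_n=2\langle f(q)-q,x_{n+1}-q\rangle$ and $\kappa=1-\alpha^2$. We use $\|g+h\|^2\le\|g\|^2+2\langle h,g+h\rangle$ with $h=\alpha_n(f(q)-q)$ and $g+h=x_{n+1}-q$, and then the convexity of $\|\cdot\|^2$:
$$\begin{aligned}s_{n+1}&\le\|\alpha_n(f(x_n)-f(q))+\beta_n(x_n-q)+\gamma_n(W_ny_n-q)\|^2+\alpha_n\sigma_n\\&\le(1-\kappa\alpha_n)s_n+\alpha_n\sigma_n-\gamma_nD_n .\end{aligned}\tag{2.5}$$
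If $s_{n+1}>s_n$, then (2.5) yields $\kappa s_{n+1}\le\sigma_n\le2\|f(q)-q\|\sqrt{s_{n+1}}$. Hence $s_{n+1}\le\max\{s_n,4\|f(q)-q\|^2/\kappa^2\}$ for every $n$. It follows that $\{x_n\}$, $\{f(x_n)\}$ and $\{\sigma_n\}$ are bounded.

Next, we fix $\varepsilon>0$ and claim that there is an $N$ with
$$\alpha_n\sigma_n-\gamma_nD_n\le\kappa\varepsilon\alpha_n,\quad\forall n\ge N.\tag{2.6}$$
Otherwise the inequality fails along a subsequence, on which we may also assume that $x_n\rightharpoonup w$. Until the claim is proved, all limits are taken along this subsequence. On it we have
$$\sigma_n>\kappa\varepsilon\qquad\text{and}\qquad0\le D_n<\frac{\alpha_n}{\gamma_n}\sigma_n\to0 .$$
By the definition of $D_n$, the distances from $x_n$ to $u_n$, $z_n$, $y_n$ and $S_kv_{n,k+1}$ tend to $0$ for each fixed $k$. By (2.2), so does the distance from $x_n$ to $v_{n,k}$ for each fixed $k$. Thus Lemma 1.3 applies to each sequence of steps in (2.3), and $w\in\Omega$. Since $\alpha_n\le\alpha_n/\gamma_n\to0$, we also have
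$$x_{n+1}-x_n=\alpha_n(f(x_n)-x_n)+\gamma_n(v_{n,1}-x_n)\to0 .$$
Therefore $\sigma_n\to2\langle f(q)-q,w-q\rangle$, which is nonpositive by (1.6). This contradicts $\sigma_n>\kappa\varepsilon$ and proves (2.6).

Finally, (2.5) and (2.6) give $s_{n+1}-\varepsilon\le(1-\kappa\alpha_n)(s_n-\varepsilon)$ for all $n\ge N$, so that
$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{j=N}^n(1-\kappa\alpha_j).$$
The product tends to $0$ because $\sum_j\alpha_j=\infty$. Hence $\limsup_ns_n\le\varepsilon$. As $\varepsilon>0$ was arbitrary, $x_n\to q$ in norm. □

**Corollary 2.2.** *Theorem QCK holds. It remains true if* (R4) *is deleted,* (R3) *is weakened to $\limsup_n\beta_n<1$, and the weights $t_k$ are arbitrary numbers in $(0,1)$.*

**Proof.** By (R2), $\liminf_n\gamma_n=1-\limsup_n\beta_n>0$. So (2.1) holds and Theorem 2.1 applies. □

**Remark 2.3.** In [11] the weights in (1.4) and the coefficients of $W_ny_n$ in (1.5) are both denoted by $\gamma$. Theorem 2.1 allows the two sequences to be equal or unrelated, so it covers both readings.

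Both theorems concern sequences that satisfy (1.5). Such sequences exist for every $x_1\in C$. Indeed, by [4, 7], under (A1)–(A4) there is for each $x\in H$ and $r>0$ a unique $u\in C$ with $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$, and one takes $x=x_n-r_nA_3x_n$ and $r=r_n$. This fact is not used in the proof above.

**Remark 2.4.** The individual ingredients have precedents.

- Lemma 1.2 is classical. The treatment of a nonexpansive mapping $S$ through the monotone mapping $I-S$ goes back to Browder [5].
- Inequality (1.8) is an analogue of the basic inequality for the proximal gradient method (cf. [3, Lemma 2.3]). The bound with constant $1/(4\delta)$ in its proof is well known.
- The sum in $D_n$ is the one in [14, Theorem 3.1]. The bound $t_k\le l$ is also removed in [14] for the scheme studied there.
- A recursion of the form (2.5), and the device of estimating its last two terms together, appear in [15, Lemmas 2.1 and 2.2]. That paper also uses ratio conditions like (2.1) and applies Minty's argument to its equilibrium step. For its fixed point mappings, it takes a distance estimate and demiclosedness as hypotheses.
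- The last paragraph of our proof is the usual argument behind Xu's lemma [18].

What this paper adds is the reduction of every constraint to the steps (2.3), so that (1.8) does the work of all the separate operator lemmas.

**Remark 2.5.** The proof uses none of Lemmas 1.1–1.3 and 1.5–1.7 of [11], nor Opial's condition or maximal monotonicity.

The paper [14] has further aims, including variable weights, an implicit step and rates of convergence. Even for its explicit scheme with fixed weights, however, its convergence proof passes through:

(a) existence and firm nonexpansiveness of resolvents, and a comparison of resolvents with different parameters (Lemma 2.1 there);

(b) two-point estimates for the projected steps and their composition (Lemma 2.2);

(c) convexity of fixed point sets and the demiclosedness principle (Lemma 2.3);

(d) transfer of all residuals to the single point $x_n$ (inequality (3.7), Lemma 4.1 and Theorem 4.2);

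(e) two cases, according to whether $\|x_n-q\|$ is eventually nonincreasing (Theorem 4.3).

Here Lemmas 1.2 and 1.3 replace (a)–(c). Stage (d) disappears, because Lemma 1.3 allows variable step sizes and is applied at the points where the algorithm evaluates each mapping. Stage (e) is replaced by (2.6).

## 3 Conclusion

The theorem of Qin, Cho and Kang follows from Minty's lemma, the inequality (1.8) and one subsequence argument for the recursion (2.5). The proof never compares the mappings used at two different iterations, which is why (R4) and the limit of the $W$-mappings play no role. Under the original assumptions on the bifunction, the mappings and $\Omega$, conditions (R1) and (2.1) suffice for strong convergence.
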